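# COUNTING MATRIX-VECTOR PRODUCTS IN SEPARABLE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identification results show that the last stage of many optimization algorithms takes place on a face of the feasible set. We ask whether a small optimal face also reduces the cost of the whole computation. We consider bounded convex programs whose objective and constraints are sums of convex functions of the components of $Ax$, and we count only products with $A$ and $A^T$. If a solution is known to lie in a set $X$, then a randomized algorithm finds an $\epsilon$-feasible, $\epsilon$-optimal point with a number of products bounded by the metric entropy of $X$, up to a factor that is polylogarithmic in the dimensions, the size of the data, and $1/\epsilon$. In particular, $d$ products suffice, up to such a factor, for a linear or second-order cone program that has a solution with $d$ nonzero components. No assumption is made on degeneracy or conditioning. For every $X$ the bound is also necessary, up to polylogarithmic factors and a polynomial change in the scale at which entropy is measured. The other arithmetic performed by the algorithm is exponential in the entropy.

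## 1 Introduction

Methods for large problems often use the data only through matrix-vector products. We study the number of products needed to solve

$$\min\{f_0(x) : f_k(x)\le 0,\ 1\le k\le K,\ x\in\Omega\}, \tag{1.1}$$

where

$$f_k(x)=g_k(x)+\sum_{i=1}^m h_{ki}(\langle a_i,x\rangle),\qquad 0\le k\le K. \tag{1.2}$$

The convex set $\Omega\subset[-1,1]^n$ and the convex functions $g_k$ and $h_{ki}$ are known. The matrix $A$ with rows $a_i$ is not. An algorithm may request $Av$ or $A^Ty$ for vectors of its choice, and each request is one *product*. All other work is free, and arithmetic is exact. This class contains linear programs, programs with convex quadratic constraints in factored form, and regression or classification with any convex loss.

We assume throughout that the size of the data is bounded by a known $R\ge2$, in the following sense:

- $\|a_i\|_1\le R$.
- Each $h_{ki}$ is bounded by $R$ in absolute value and is $R$-Lipschitz on $[-R,R]$.
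- Each $g_k$ is bounded by $R$ in absolute value and is $R$-Lipschitz on $\Omega$ in the norm $\|\cdot\|_\infty$.

Burke and Moré [4] considered the minimization of a smooth function over a polyhedron. They proved that, along a sequence converging to a stationary point, the projected gradient tends to zero precisely when the sequence eventually stays in the face exposed by the negative gradient. Thus, even in degenerate cases, only one face matters in the end. Their theorem does not address the cost of reaching this face. We show that the total number of products is governed by the amount of information needed to describe a solution, and that this amount can be far smaller than $m$ and $n$.

For $X\subset\Omega$, the *metric entropy* $H(X,\rho)$ is the logarithm of the largest number of points in $X$ whose mutual distances in $\|\cdot\|_\infty$ are at least $\rho$. Given $\epsilon,\delta\in(0,\frac12]$, set

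$$\ell=\log\frac{mn(K+1)R}{\epsilon\delta}. \tag{1.3}$$

Our main result, Theorem 4.1, assumes that a known set $X$ contains a solution of (1.1). It states that

$$O\big((H(X,\rho)+\ell)\,\ell^{20}\big),\qquad \rho=\frac{\epsilon}{16mR^2}, \tag{1.4}$$

products suffice to find, with probability at least $1-\delta$, a point of $\Omega$ that is feasible and optimal to within $\epsilon$. If some solution has at most $d$ nonzero components, then (1.4) is $O((d+1)\ell^{21})$. The solution need not be unique, and Lagrange multipliers need not exist.

Section 6 proves a converse for every $X$. Systems of linear inequalities that have a solution in $X$ require on the order of $H(X,\rho)/\log^3(2n/\rho)$ products when the accuracy is a small multiple of $\rho/n^7$.

Earlier bounds depend on the dimension, on the conditioning, or on special structure. Cutting plane methods use $O(n\log(1/\epsilon))$ evaluations [12]. Bounds on the time of identification, such as those of Liang, Fadili, and Peyré [9] and the bounds of Díaz, Izquierdo Lehmann, Lu, and Yang [5] for degenerate problems, are polynomial in the reciprocal of a margin or of an error bound constant. Pilanci and Wainwright [13] exploit sparsity in least squares under restricted eigenvalue conditions. Garber [7] does so for smooth problems, with a rate that depends on a condition number.

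The closest work known to us is that of Maiti, Boczar, Jamieson, and Ratliff [11]. They solve an $n\times n$ matrix game exactly by reading $nk^5$ entries, up to logarithms, where $k$ bounds the union of the supports of all optimal strategies of each player. Like them, we pass to an implicit matrix with exponentially many columns. Our oracle is stronger and our answer is approximate. In return, we need only one sparse primal solution, we allow nonlinear constraints, and the dependence on sparsity is linear.

The proof keeps a weight for each point in a net of $X$, and reduces weights until the weighted mean is acceptable. Section 2 constructs a smooth measure of infeasibility for this purpose, and Section 3 shows that its gradient can be estimated with few products. We use Indyk's estimator for $\ell_1$ norms [8], and a multiplicative update in the spirit of the methods of Luby and Nisan [10] and Young [14] for linear programs with nonnegative data. Random products were used to estimate row and column norms by Bradley and Murray [2]. Section 4 contains the main result, and Section 5 applies it to the identification of the exposed face.

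These results concern products only. The algorithm stores $e^{H(X,\rho)}$ weights, so it is not a practical method. We have not tried to reduce the power of $\ell$.

## 2 Smoothing

In this section and the next we work with a homogeneous system of piecewise linear inequalities. Let $Z$ be an $M\times N$ matrix whose rows are divided into blocks. Each block consists of a *leading row* $k$ and a possibly empty set $I_k$ of other rows. We use $k$ for leading rows, $i$ for other rows, $r$ for rows of either kind, and $j,l$ for columns. With $t^+=\max\{t,0\}$, define

$$F_k(w)=(Zw)_k+\sum_{i\in I_k}(Zw)_i^+ .$$

We assume that each column of $Z$ has $\ell_1$ norm at most 1, and that for a known $\epsilon\in(0,1/e]$ there is an unknown index $j$ with

$$F_k(e_j)\le-\epsilon\quad\text{for all }k. \tag{2.1}$$

The goal is to find $w>0$ such that $F_k(w)\le0$ for all $k$. We may assume that no row $i$ is zero, because one product with a Gaussian vector reveals the zero rows with probability one, and they can be deleted.

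**Definition.** A *pivot* on $i\in I_k$ adds row $i$ to row $k$ and then changes the sign of row $i$.

Since $t^+=t+(-t)^+$, a pivot does not change $F_k$. After any sequence of pivots, row $k$ is the original row $k$ plus the sum of a subset of the original rows in $I_k$. Hence the current matrix always satisfies

$$\sum_k|Z_{kl}|\le1,\qquad \sum_i|Z_{il}|\le1,\qquad \gamma_k\equiv-Z_{kj}\ge\epsilon+\sum_{i\in I_k}Z_{ij}^+. \tag{2.2}$$

A product with the current matrix, or with its transpose, costs one product with the original matrix or its transpose.

We use the parameters

$$p=16\log(1/\epsilon),\qquad \kappa=\frac1{18p^2},\qquad L=200p^3,$$

and the functions

$$\Lambda(t)=\log(1+e^t),\qquad \sigma(t)=\Lambda'(t),\qquad \chi(t)=\Lambda(t)-t\sigma(t).$$

Note that $\sigma'=\sigma(1-\sigma)$, that $0<\sigma'\le\sigma\le\Lambda$, and that

$$\chi(t)=\Lambda(-|t|)+|t|\sigma(-|t|),\qquad \chi'(t)=-t\sigma'(t).$$

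It follows that $\chi>0$, and that $\log\Lambda$, $\log\sigma$, and $\log\chi$ are 1-Lipschitz. We also have $\chi(t)\le(1+|t|)e^{-|t|}$ and $e^{-|t|}\le2\sigma(-|t|)$. By treating the cases $|t|\le p/16$ and $|t|>p/16$ separately, we obtain

$$\chi(t)\le\frac p4\min\{\sigma(t),1-\sigma(t)\}+\frac{p\epsilon}8. \tag{2.3}$$

For $s>0$ let $\phi(u,s)=s\Lambda(u/s)$. The partial derivatives of $\phi$ are $\sigma(u/s)$ and $\chi(u/s)$, and

$$u^+\le\phi(u,s)\le|u|+s,\qquad \phi(u,s)=u+\phi(-u,s). \tag{2.4}$$

We apply $\phi$ twice, first within each block and then to the block as a whole. For $u,s\in\mathbb R^M$ with $s>0$, define

$$P_k=\sum_{i\in I_k}\phi(u_i,s_i/p),\qquad U_k=u_k+P_k,\qquad S_k=\kappa(s_k+pP_k),$$

$$\Theta(u,s)=\sum_k\phi(U_k,S_k).$$

Set $t_i=pu_i/s_i$, $\tau_k=U_k/S_k$, and $\mu_k=\sigma(\tau_k)+\kappa p\chi(\tau_k)$. The gradients $y=\nabla_u\Theta$ and $z=\nabla_s\Theta$ have the positive components

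$$y_k=\sigma(\tau_k),\quad z_k=\kappa\chi(\tau_k),\qquad y_i=\mu_k\sigma(t_i),\quad z_i=\mu_k\chi(t_i)/p,\quad i\in I_k. \tag{2.5}$$

Our measure of infeasibility is

$$\Psi(w)=\Theta(Zw,|Z|w),\qquad w>0,$$

where $|Z|$ is the matrix of absolute values of the entries of $Z$. This function is positively homogeneous of degree one. Unlike $F_k$, it changes under a pivot. The term $pP_k$ in $S_k$ controls this change.

**Lemma 2.1** *Let $u=Zw$ and $s=|Z|w$. If $pu_i\ge s_i$, then a pivot on $i$ does not increase $\Psi(w)$.*

*Proof.* Let $i\in I_k$. The pivot increases $u_k$ by $u_i$, and by (2.4) it decreases $P_k$ by $u_i$. Thus $U_k$ is unchanged. Since $s_k$ grows by at most $s_i\le pu_i$, the quantity $S_k$ does not increase. The result follows because $\phi$ is increasing in its second argument. ■

We next bound the derivatives of $\Theta$ in terms of $\Theta$ itself. A direction $(\dot u,\dot s)$ is *admissible* at $(u,s)$ if $|\dot u_r|\le s_r$ and $|\dot s_r|\le s_r$ for all $r$. Dots denote derivatives along the line with this direction.

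**Lemma 2.2** *If $|u_r|\le2s_r$ for all $r$, then in every admissible direction*

$$|\dot t_i|\le L,\qquad|\dot\tau_k|\le L,\qquad|\dot\Theta|\le L\Theta,\qquad\ddot\Theta\le L^2\Theta .$$

*Proof.* Since $|t_i|\le2p$ and $\dot t_i=(p\dot u_i-t_i\dot s_i)/s_i$, we have $|\dot t_i|\le3p$. The logarithmic derivative of $(s_i/p)\Lambda(t_i)$ is therefore at most $1+3p$ in absolute value. The second derivative of this term is $(s_i/p)\sigma'(t_i)\dot t_i^2$. Hence

$$|\dot P_k|\le4pP_k,\qquad0\le\ddot P_k\le9p^2P_k.$$

The definitions of $U_k$ and $S_k$ now give

$$|\tau_k|\le2/\kappa,\qquad|\dot U_k|\le4S_k/\kappa,\qquad|\dot S_k|\le4pS_k,$$

and thus

$$|\dot\tau_k|=|\dot U_k-\tau_k\dot S_k|/S_k\le(4+8p)/\kappa\le162p^3.$$

For $\Theta_k=S_k\Lambda(\tau_k)$ we obtain $|\dot\Theta_k|\le(4p+162p^3)\Theta_k\le L\Theta_k$. Moreover,

$$\ddot\Theta_k=S_k\sigma'(\tau_k)\dot\tau_k^2+\mu_k\ddot P_k.$$

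Since $\chi(\tau_k)\le(1+|\tau_k|)\Lambda(\tau_k)\le3\Lambda(\tau_k)/\kappa$, we have $\mu_k\le4p\Lambda(\tau_k)$. We also have $P_k\le S_k/(\kappa p)$. Therefore

$$\ddot\Theta_k\le(162^2p^6+648p^4)\Theta_k\le L^2\Theta_k.$$

Summing over $k$ completes the proof. ■

The last result of this section protects the weight of the unknown column $j$. It does not require that $s=|Z|w$, and so it applies when $s$ is only an estimate.

**Lemma 2.3** *Let $u=Zw$, and assume that $F_k(w)>0$ for some $k$. If $s>0$ is such that $t_i\le2$ for all $i$, then the vectors in* (2.5) *satisfy*

$$\sum_r\big(y_rZ_{rj}+2z_r|Z_{rj}|\big)\le0. \tag{2.6}$$

*Proof.* If $t\le2$, then $\sigma(t)\le8/9$. For either sign of $\zeta$, inequality (2.3) then gives

$$\sigma(t)\zeta+\frac2p\chi(t)|\zeta|\le\frac{17}{18}\zeta^++\frac\epsilon4|\zeta|.$$

We sum this inequality over $I_k$ and use (2.2) to obtain

$$\sum_{i\in I_k}\Big(\sigma(t_i)Z_{ij}+\frac2p\chi(t_i)|Z_{ij}|\Big)\le\frac{17}{18}(\gamma_k-\epsilon)+\frac\epsilon4\le\frac{17}{18}\gamma_k.$$

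Thus block $k$ contributes at most

$$\gamma_k\Big(-\sigma(\tau_k)+2\kappa\chi(\tau_k)+\frac{17}{18}\mu_k\Big)\le\gamma_k\Big(-\frac{\sigma(\tau_k)}{18}+\frac{\chi(\tau_k)}{9p}\Big)\le\gamma_k\Big(-\frac{\sigma(\tau_k)}{36}+\frac\epsilon{72}\Big)$$

to (2.6), where the last step uses (2.3) again.

For some $k$ we have $U_k\ge F_k(w)>0$, and then $\gamma_k\sigma(\tau_k)\ge\epsilon/2$. Since $\sum_k\gamma_k\le1$, the total is at most $-\epsilon/72+\epsilon/72=0$. ■

## 3 Reweighting

The gradient of $\Psi$ is $Z^Ty+|Z|^Tz$. Products with $|Z|$ are not available, but they can be estimated by the following method of Indyk [8].

**Lemma 3.1** *Let $0<\eta\le1/5$, and let $\xi^1,\dots,\xi^J$ have independent standard Cauchy components. For any fixed vector $v$, the median of the numbers $|\langle v,\xi^q\rangle|$ lies between $(1-\eta)\|v\|_1$ and $(1+\eta)\|v\|_1$ with probability at least $1-2\exp(-J\eta^2/8)$.*

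*Proof.* Each $\langle v,\xi^q\rangle$ is distributed as $\|v\|_1$ times a standard Cauchy variable. The absolute value of such a variable has distribution function $(2/\pi)\arctan t$. This function equals $1/2$ at $t=1$, and differs from $1/2$ by at least $\eta/4$ at $t=1\pm\eta$. Hoeffding's inequality gives the result. ■

Let $\circ$ denote the componentwise product. The $J$ products $Z(w\circ\xi^q)$ yield an estimate of every component of $|Z|w$. Similarly, the $J$ products $Z^T(z\circ\xi^q)$ yield an estimate of every component of $|Z|^Tz$. We call an estimate *accurate* if its relative error is at most $\eta$. Given a failure probability $\delta\in(0,\frac12]$, set

$$\eta=\frac1{40L^2},\qquad T=1+\Big\lceil\frac4\eta\log\frac{6N}{\kappa\epsilon}\Big\rceil,\qquad\beta=\frac\delta{T(M+1+4L)},\qquad J=\Big\lceil\frac8{\eta^2}\log\frac2\beta\Big\rceil .$$

Each estimate is then accurate with probability at least $1-\beta$.

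**Algorithm.** Start with $w=(1,\dots,1)$, and perform at most $T$ iterations of the following steps. Use fresh Cauchy vectors for each group of estimates.

1. Compute $u=Zw$. If $F_k(w)\le0$ for all $k$, return $w$.
2. Compute estimates $\hat s_i$ of $(|Z|w)_i$ for the rows that are not leading. Pivot on each $i$ with $pu_i>2\hat s_i$, and update $u$.
3. Compute estimates $\hat s_k$ of $(|Z|w)_k$ for the new leading rows.
4. Set $(\hat y,\hat z)=\nabla\Theta(u,\hat s)$. Compute an estimate $\hat b$ of $|Z|^T\hat z$, and set $\hat\psi=Z^T\hat y+\hat b$.
5. Multiply $w_l$ by $1-\eta$ for each $l$ with $\hat\psi_l>0$.

The algorithm reports failure if it exhausts its iterations or if some $\hat s_r$ is zero. Note that the test in Step 1 is exact. Thus any vector that is returned solves the system, whether or not (2.1) holds.

**Theorem 3.2** *If the columns of $Z$ have $\ell_1$ norm at most 1 and* (2.1) *holds, then with probability at least $1-\delta$ the algorithm returns $w>0$ with $F_k(w)\le0$ for all $k$. The number of products with $Z$ and $Z^T$ is*

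$$O\big((\log N+\ell_0)\,\ell_0^{19}\big),\qquad\ell_0=\log\frac{M\log(3N)}{\epsilon\delta}.$$

*Proof.* Consider an iteration that does not stop in Step 1. For the matrix obtained in Step 2, let $s=|Z|w$ and $(y,z)=\nabla\Theta(u,s)$, and define

$$\psi=\nabla\Psi(w)=Z^Ty+|Z|^Tz,\qquad\omega=|Z|^T(y+z).$$

Clearly $|\psi_l|\le\omega_l$. The homogeneity of $\Psi$, and Lemma 2.2 with $\dot u=\dot s=s$, show that

$$\langle w,\psi\rangle=\Psi(w),\qquad\langle w,\omega\rangle\le L\Psi(w). \tag{3.1}$$

Let $\mathcal B$ be the set of columns $l$ for which $\hat b_l$ is not accurate. We call the iteration *good* if all $\hat s_r$ are accurate, $j\notin\mathcal B$, and

$$\sum_{l\in\mathcal B}w_l\omega_l\le\frac{\langle w,\omega\rangle}{4L}. \tag{3.2}$$

The vectors $w$, $\omega$, and $\hat z$ are fixed before the Cauchy vectors of Step 4 are drawn. Hence Markov's inequality shows that (3.2) fails with probability at most $4L\beta$. The other requirements fail with probability at most $(M+1)\beta$. Thus all iterations are good with probability at least $1-\delta$, and we assume that this is the case.

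We first show that $w_j$ is never reduced. After Step 2 we have $pu_i/\hat s_i\le2$ for all $i$. Since $\hat b_j\le2(|Z|^T\hat z)_j$, Lemma 2.3 at $(u,\hat s)$ shows that $\hat\psi_j\le0$. Hence $w_j=1$ throughout.

We next show that $\Psi$ decreases by a fixed factor. A pivot is made only if $pu_i>2\hat s_i\ge s_i$, so Lemma 2.1 shows that Step 2 does not increase $\Psi$.

Lemma 2.2 applies along the segment from $(u,s)$ to $(u,\hat s)$, where the direction $(0,\hat s-s)/(2\eta)$ is admissible. Thus each $t_i$ and $\tau_k$ changes by at most $2\eta L$ along this segment. Since $\log\sigma$ and $\log\chi$ are 1-Lipschitz, (2.5) shows that each component of $(\hat y,\hat z)$ is within a factor $e^{4\eta L}$ of the corresponding component of $(y,z)$. Therefore

$$|\hat\psi_l-\psi_l|\le\big((1+\eta)e^{4\eta L}-1\big)\omega_l\le\frac{\omega_l}{4L},\qquad l\notin\mathcal B.$$

This estimate, together with (3.1) and (3.2), implies that

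$$\sum_{l:\,\hat\psi_l\le0}w_l\psi_l\le\frac{\langle w,\omega\rangle}{2L}\le\frac12\Psi(w).$$

Step 5 replaces $w$ by $w-\eta v$, where $v_l=w_l$ if $\hat\psi_l>0$, and $v_l=0$ otherwise. By (3.1) and the last inequality, $\langle v,\psi\rangle\ge\frac12\Psi(w)$.

For $0\le\theta\le\eta$ we have $0\le v\le2(w-\theta v)$. Hence Lemma 2.2 shows that $q(\theta)=\Psi(w-\theta v)$ satisfies $|q'|\le2Lq$ and $q''\le4L^2q$. The first bound gives $q\le2q(0)$ on $[0,\eta]$, and Taylor's theorem then yields

$$\Psi(w-\eta v)\le\Big(1-\frac\eta2+4L^2\eta^2\Big)\Psi(w)\le\Big(1-\frac\eta4\Big)\Psi(w). \tag{3.3}$$

At the start $\sum_rs_r\le N$, and so (2.4) gives $\Psi(w)\le3N$. On the other hand, if the test in Step 1 fails, then $U_k>0$ for some $k$. Since $s_k\ge|Z_{kj}|w_j\ge\epsilon$, this implies that

$$\Psi(w)\ge S_k\log2\ge\kappa\epsilon/2.$$

By (3.3) and the choice of $T$, the test cannot fail $T$ times.

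Each iteration uses at most $3J+2$ products. The stated count follows because $T=O(\ell_0^6(\log N+\ell_0))$ and $J=O(\ell_0^{13})$. ■

We did not ask that all $N$ estimates $\hat b_l$ be accurate. That requirement would make the count quadratic in $\log N$, and hence quadratic in the number of nonzero components in the application below.

## 4 Convex Programs

We now return to problem (1.1), under the assumptions on $R$ made in Section 1. The main result compares the output with a feasible point of $X$. This point does not have to be optimal.

**Theorem 4.1** *Let $X\subset\Omega$ and $\epsilon,\delta\in(0,\frac12]$ be given. Let $\rho=\epsilon/(16mR^2)$, and define $\ell$ by* (1.3). *There is a randomized algorithm that uses*

$$O\big((H(X,\rho)+\ell)\,\ell^{20}\big)$$

*products with $A$ and $A^T$, and that has the following property. If $x^*\in X$ is feasible for* (1.1), *then with probability at least $1-\delta$ the algorithm returns a point $x$ in the convex hull of $X$ such that*

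$$f_0(x)\le f_0(x^*)+\epsilon,\qquad f_k(x)\le\epsilon,\quad1\le k\le K. \tag{4.1}$$

*Proof.* Let $\{x_1,\dots,x_N\}$ be a largest $\rho$-separated subset of $X$, so that $\log N=H(X,\rho)$. Some $x_j$ is within $\rho$ of $x^*$. Each $f_k$ has Lipschitz constant at most $2mR^2$, and thus

$$f_k(x_j)\le f_k(x^*)+\epsilon/8,\qquad0\le k\le K. \tag{4.2}$$

Replace each $h_{ki}$ by its piecewise linear interpolant on $O(mR^2/\epsilon)$ knots in $[-R,R]$ with spacing at most $\epsilon/(8mR)$. The resulting functions $\tilde f_k$ satisfy $f_k\le\tilde f_k\le f_k+\epsilon/8$ on $\Omega$. By convexity, the interpolant of $h_{ki}$ has the form

$$\alpha_{ki}+\beta_{ki}t+\sum_\theta c_{ki\theta}(t-\theta)^+,\qquad c_{ki\theta}\ge0,$$

where $\theta$ ranges over the knots, $|\beta_{ki}|\le R$, $|\alpha_{ki}|\le2R^2$, and $\sum_\theta c_{ki\theta}\le2R$.

Note that $|f_0|\le V\equiv2mR$ on $\Omega$. Fix a level $\nu_0\in[-V,V]$, and set $\nu_k=0$ for $k\ge1$. We define a matrix $Z$ with one block for each $k=0,\dots,K$. In column $l$, the leading row of block $k$ has the entry

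$$g_k(x_l)+\sum_i\big(\alpha_{ki}+\beta_{ki}\langle a_i,x_l\rangle\big)-\nu_k-\frac\epsilon2,$$

and the other rows of this block have the entries $c_{ki\theta}(\langle a_i,x_l\rangle-\theta)$. This matrix has the form $Z_0+CAY$, where $Z_0$, $C$, and $Y$ are known. Hence a product with $Z$ or $Z^T$ costs one product with $A$ or $A^T$.

We have $F_k(e_l)=\tilde f_k(x_l)-\nu_k-\epsilon/2$. If $\nu_0\ge f_0(x^*)$, then (4.2) shows that $F_k(e_j)\le-\epsilon/4$ for all $k$. Conversely, let $w>0$, and let $x=\sum w_lx_l/\sum w_l$. The convexity of $g_k$ implies that

$$F_k(w)\ge\Big(\sum_lw_l\Big)\Big(\tilde f_k(x)-\nu_k-\frac\epsilon2\Big).$$

Thus any $w$ returned by the algorithm of Section 3 gives a point with $f_k(x)\le\nu_k+\epsilon/2$ for all $k$.

The columns of $Z$ have $\ell_1$ norm at most a known number $B\ge1$, with $B=O((K+1)mR^2)$. We apply Theorem 3.2 to $Z/B$, with margin $\epsilon/(4B)$. The number of rows is polynomial in $m$, $K$, $R$, and $1/\epsilon$, and $N\le(1+2/\rho)^n$.

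Run the algorithm first with $\nu_0=V$. Then bisect $[-V,V]$, lowering the upper endpoint after a success and raising the lower endpoint after a failure, until the interval has length at most $\epsilon/2$. This takes $O(\ell)$ runs. If we divide $\delta$ equally among them, then $\ell_0=O(\ell)$ in each run, which gives the stated count.

With probability at least $1-\delta$, every run with $\nu_0\ge f_0(x^*)$ succeeds. In this case the lower endpoint never exceeds $f_0(x^*)$, and the point found at the final upper endpoint satisfies (4.1). ■

Theorem 4.1 does not refer to any representation of $\Omega$. Bounds in terms of faces and supports follow by estimating the entropy.

**Theorem 4.2** *Let $x^*$ solve* (1.1), *and let $d$ be given. A point of $\Omega$ that satisfies* (4.1) *can be found with probability at least $1-\delta$ by using*

1. *$O((d+1)\ell^{21})$ products, if $x^*$ has at most $d$ nonzero components;*
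2. *$O((d+1)\ell^{21}+\ell^{20}\log N_d)$ products, if $\Omega$ is a polytope with $N_d$ faces of dimension $d$, and $x^*$ lies in one of them.*

*Proof.* A comparison of volumes shows that a convex subset of $[-1,1]^n$ of dimension at most $d$ contains at most $(1+4/\rho)^d$ points that are $\rho$-separated. In the first case let $X$ be the set of points in $\Omega$ with at most $d$ nonzero components, which is a union of at most $n^d$ such sets. In the second case let $X$ be the union of the faces of dimension $d$. Now apply Theorem 4.1. ■

The point that is returned need not be sparse. If $d$ is not known, we can run the algorithm for the first case with $d=1,2,4,\dots$ and keep the best point. The same bound then holds for the time at which (4.1) is reached, although we obtain no test for recognizing this time.

These results also apply when the functions $f_k$ contain Euclidean norms of affine functions, and hence to second-order cone programs. For $\theta\in(0,1)$, there is a collection of vectors $v\in\mathbb R^q$, of size polynomial in $q$ and $1/\theta$, such that

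$$\|u\|_2\le\sum_v|\langle v,u\rangle|\le(1+\theta)\|u\|_2,\qquad u\in\mathbb R^q;$$

see Figiel, Lindenstrauss, and Milman [6]. Replace each norm by such a sum, with $\theta$ so small that no $f_k$ changes by more than $\epsilon$, and relax the constraints by $\epsilon$. The new problem has the form (1.2), and its matrix is a known matrix times $A$. The accuracy and $\ell$ change only by constant factors.

The set $\Omega$ does not have to be polyhedral. For example, let $\Omega$ consist of the positive semidefinite matrices of order $q$ with trace at most 1. A matrix of rank at most $d$ in $\Omega$ has a factor with $dq$ entries in $[-1,1]$, and so these matrices have entropy at most $dq\log(1+4d/\rho)$. Hence $O(dq\,\ell^{21})$ products suffice when a solution has rank at most $d$. Our proof does not cover semidefinite constraints on the unknown image $Ax$.

## 5 Identification

In this section $\Omega$ is a polytope and $K=0$. We assume that $g_0$ and the functions $h_{0i}$ are differentiable, and that $f=f_0$ is convex on $\mathbb R^n$ with a gradient that has a known Lipschitz constant $L_f$. Norms and projections are Euclidean.

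Let $N_\Omega(x)$ be the normal cone at $x$, and let $x^*$ be a solution. The face $E[-\nabla f(x^*)]$ exposed by the negative gradient consists of the points $x\in\Omega$ with $-\nabla f(x^*)\in N_\Omega(x)$. The norm of the projected gradient at $x$ is the distance from $-\nabla f(x)$ to $N_\Omega(x)$. Both facts can be found in [4].

A polytope has finitely many normal cones. Let $\Delta$ be the least positive distance from $-\nabla f(x^*)$ to one of them, with $\Delta=\infty$ if all these distances are zero. Note that $\Delta>0$ even if $x^*$ is degenerate.

**Theorem 5.1** *Assume that $x^*$ satisfies one of the conditions of Theorem 4.2. Let $\tau>0$, and set $\epsilon=\min\{\frac12,\tau^2/(8L_f)\}$. With the corresponding number of products, and with probability at least $1-\delta$, one can find $x_+\in\Omega$ at which the projected gradient has norm at most $\tau$. If $\tau<\Delta$, then also*

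$$x_+\in E[-\nabla f(x^*)].$$

*Proof.* Let $x$ satisfy (4.1), and let $x_+$ be the projection of $x-\nabla f(x)/L_f$ onto $\Omega$. This step costs two more products. Standard inequalities for smooth convex functions give

$$\frac{L_f}2\|x_+-x\|^2\le f(x)-f(x_+)\le\epsilon,$$

$$\frac1{2L_f}\|\nabla f(x)-\nabla f(x^*)\|^2\le f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\le\epsilon.$$

Thus $L_f\|x_+-x\|$ and $\|\nabla f(x)-\nabla f(x^*)\|$ are at most $\tau/2$.

The vector $-\nabla f(x)-L_f(x_+-x)$ belongs to $N_\Omega(x_+)$, and it is within $\tau$ of both $-\nabla f(x_+)$ and $-\nabla f(x^*)$. This proves the first claim. If $\tau<\Delta$, then the distance from $-\nabla f(x^*)$ to $N_\Omega(x_+)$ must be zero, which proves the second claim. ■

On a simplex, for example, the exposed face is reached with a number of products that is linear in the number of nonzero components of $x^*$, and polylogarithmic in $m$, $n$, $R$, $L_f$, and $1/\Delta$.

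## 6 Lower Bounds

We first note that Theorem 4.2 depends on receiving all the components of each product. It fails for methods that learn one violated constraint at a time.

**Example.** Let $\Omega$ be the unit simplex, let $j$ be a uniformly random index, and impose the constraints $x_i\le0$ for $i\ne j$. The only feasible point is the vertex $e_j$. At a query $x\in\Omega$, let $i(x)$ be the first index of a largest component. If $i(x)\ne j$, then constraint $i(x)$ is a most violated constraint, and the oracle returns it. This answer does not depend on $j$. If $\epsilon<1/n$, then every acceptable output has $i(x)=j$. Hence a method that makes $T$ such queries succeeds with probability at most $(T+1)/n$.

We now show that the entropy in Theorem 4.1 is needed for every $X$. We start with linear equations, for which a nearly linear lower bound is due to Braverman, Hazan, Simchowitz, and Woodworth [3]. The following version allows products with the transpose. Its proof uses their idea that the unexplored part of a Gaussian matrix remains Gaussian.

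**Lemma 6.1** *Let $G$ be a $d\times d$ matrix with independent standard normal entries, where $d\ge3$. If a randomized algorithm computes $z$ from at most $d-2$ products with $G$ and $G^T$, then for every $\theta>0$*

$$\Pr\{\|Gz-e_1\|_2\le\theta\}\le2d^2\theta.$$

*Proof.* We fix the random choices of the algorithm and add the product $Gz$. For any $W>0$, the event

$$\mathcal S=\{\|Gz-e_1\|_2\le\theta,\ \|z\|_2\le W\}$$

is then determined by the results of at most $d-1$ products.

Let $\mathcal V$ and $\mathcal Y$ be the spans of the vectors that were multiplied by $G$ and by $G^T$, respectively. By rotational invariance and induction on the number of products, the conditional distribution of $G$ given these results is that of

$$P_{\mathcal Y}G+P_{\mathcal Y^\perp}GP_{\mathcal V}+P_{\mathcal Y^\perp}\tilde GP_{\mathcal V^\perp}.$$

Here $P$ denotes orthogonal projection, the first two terms are known, and $\tilde G$ is an independent copy of $G$.

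Choose a unit vector $v$ orthogonal to $\mathcal V+G^T\mathcal Y$. Conditionally, $Gv$ is a standard normal vector in $\mathcal Y^\perp$, and it is independent of $G(I-vv^T)$. Choose a unit vector $y$ orthogonal to the range of $G(I-vv^T)$. Then $\|G^Ty\|_2=|\langle y,Gv\rangle|$ is the absolute value of a centered normal variable with variance at most 1. Hence the least singular value $\sigma_{\min}$ of $G$ satisfies

$$\Pr\{\mathcal S,\ \sigma_{\min}\le\gamma\}\ge\frac\gamma2\Pr\{\mathcal S\},\qquad0<\gamma\le1. \tag{6.1}$$

We now bound this probability from above. If $\sigma_{\min}\le\gamma$, then some column of $G$ is within $\gamma\sqrt d$ of the span of the other columns. Thus

$$\Pr\{\sigma_{\min}\le\gamma\}\le\gamma d^{3/2}. \tag{6.2}$$

Let $u$ be a left singular vector for $\sigma_{\min}$. Up to sign, $u$ is uniform on the sphere and independent of $\sigma_{\min}$, and $\Pr\{|u_1|\le t\}\le t\sqrt d$. On the event in (6.1),

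$$|u_1|\le|\langle G^Tu,z\rangle|+\theta\le\gamma W+\theta.$$

Hence (6.1) and (6.2) imply that $\Pr\{\mathcal S\}\le2d^2(\gamma W+\theta)$. Let $\gamma\to0$, and then let $W\to\infty$. ■

To place this problem inside $X$, we show that a large separated set has a coordinate projection that contains the vertices of a box. The counting argument is that of Alon, Ben-David, Cesa-Bianchi, and Haussler [1].

**Lemma 6.2** *Let $Y\subset\mathbb R^n$ have all its coordinates in a set of $q$ values, and assume that distinct points of $Y$ differ by at least $\gamma>0$ in some coordinate. Let $Q=3nq^2$, and assume that $|Y|\ge Q^k$ for an integer $k\ge0$. Then there is a set $I$ of $D=\lfloor k/\log_2Q\rfloor$ coordinates, and there are values $\alpha_i,\beta_i$ with $\beta_i-\alpha_i\ge\gamma$, such that every vector in $\prod_{i\in I}\{\alpha_i,\beta_i\}$ is the restriction of a point of $Y$.*

*Proof.* Call a set $I$ of any size, together with such pairs of values, a *box*. Say that $Y$ realizes the box if all its vertices are restrictions of points of $Y$. We prove by induction that $Y$ realizes at least $2^k$ boxes. For $k=0$ the empty box suffices.

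For $k\ge1$, form at least $|Y|/3$ disjoint pairs of points. Each pair takes values $\alpha$ and $\beta\ge\alpha+\gamma$ in some coordinate $i$, and there are at most $nq^2$ triples $(i,\alpha,\beta)$. Hence for some triple there are subsets $Y_\alpha$ and $Y_\beta$, each with at least $Q^{k-1}$ points, on which coordinate $i$ equals $\alpha$ and $\beta$, respectively.

A box realized by either subset is realized by $Y$ and does not involve $i$. If a box is realized by both subsets, then $Y$ also realizes its extension by $(i,\alpha,\beta)$. Thus $Y$ realizes at least $2^{k-1}+2^{k-1}$ boxes.

Fewer than $Q^D\le2^k$ boxes have fewer than $D$ coordinates. Hence some realized box has at least $D$ coordinates, and we keep $D$ of them. ■

**Theorem 6.3** *Let $X\subset[-1,1]^n$ be nonempty, let $0<\rho\le1$, and set $\epsilon=\rho/(20000\,n^7)$. Consider the systems $Ax\le b$ that have a solution in $X$, where $A$ has at most $2n$ rows, $\|a_i\|_1\le1$, and $b$ is known with $\|b\|_\infty\le1$. Assume that a randomized algorithm uses at most $T$ products, and that for every such system it returns, with probability at least $2/3$, a point $x\in\mathbb R^n$ that violates no inequality by more than $\epsilon$. Then*

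$$T\ge\frac{c\,H(X,\rho)}{\log^3(2n/\rho)}-5$$

*for an absolute constant $c>0$.*

*Proof.* Let $B=\lceil\log_2(8000n^7)\rceil$. Take a largest $\rho$-separated subset of $X$, and round all coordinates to the nearest multiple of $2^{-B}\rho$. Lemma 6.2 applies to the rounded set with $\gamma=\rho/2$ and $k=\lfloor H(X,\rho)/\log Q\rfloor$. Since $B$ and $\log Q$ are $O(\log(2n/\rho))$, the integer $d=\lfloor D/B\rfloor$ satisfies

$$n\ge d\ge\frac{c\,H(X,\rho)}{\log^3(2n/\rho)}-3.$$

It suffices to prove that $T\ge d-2$, and we may assume that $d\ge3$.

For $i\in I$ let $\xi_i(x)=(x_i-\alpha_i)/(\beta_i-\alpha_i)$. Every vector in $\{0,1\}^I$ is within $2^{-B}$, in each component, of $\xi(x)$ for some $x\in X$. Label $dB$ of these coordinates by pairs $(a,t)$. With $W=20n^2$, define the affine map

$$z_a(x)=W\Big(-1+\sum_{t=1}^B2^{1-t}\xi_{a,t}(x)\Big),\qquad1\le a\le d.$$

By binary expansion, every point of $[-W,W]^d$ is within $4W2^{-B}$, in each component, of $z(x)$ for some $x\in X$.

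Let $G$ be as in Lemma 6.1, and consider the $2d$ linear inequalities

$$\|Gz(x)-e_1\|_\infty\le\zeta,\qquad\zeta=\frac1{20n^3}. \tag{6.3}$$

By (6.2) and Markov's inequality, with probability at least $0.91$ we have $\|G^{-1}\|_2\le W$ and $\|G\|_F\le5n$. In this event the rows of $G$ have $\ell_1$ norm at most $5n^2$. Since $5n^2\cdot4W2^{-B}\le\zeta$, a point $x\in X$ for which $z(x)$ approximates $G^{-1}e_1$ satisfies (6.3).

The linear part of $z_a$ has $\ell_1$ norm at most $4W/\rho$, and $|z_a(0)|\le9W/\rho$. Hence, in the same event, multiplying (6.3) by $\rho/(1000n^4)$ gives a system of the required form. Its right side is obtained from the single product $Gz(0)$. Each product with its matrix or the transpose costs one product with $G$ or $G^T$.

The tolerance $\epsilon$ in the scaled system corresponds to the tolerance $\zeta$ in (6.3). Thus, with probability at least $0.91\cdot\frac23>0.6$, we obtain from $T+1$ products a vector $z=z(x)$ such that

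$$\|Gz-e_1\|_2\le2\zeta\sqrt d\le\frac1{10d^2}.$$

If $T+1\le d-2$, then Lemma 6.1 bounds this probability by $0.2$. Hence $T\ge d-2$. ■

The vectors in $[0,1]^n$ with at most $d$ nonzero components have entropy at least $d\log2$ for $\rho=1$. Thus the first bound in Theorem 4.2 is optimal up to polylogarithmic factors, already for linear programs at accuracy of order $n^{-7}$. If $X$ is the set of vertices of the cube, then $d=0$ and $H(X,1)=\log N_0$. This shows that the term $\log N_d$ in the second bound cannot be removed.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, *Scale-sensitive dimensions, uniform convergence, and learnability*, J. ACM, 44 (1997), pp. 615–631.

[2] A. M. Bradley and W. Murray, *Matrix-free approximate equilibration*, arXiv:1110.2805, 2011.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. Conference on Learning Theory, 2020; arXiv:1911.02212.

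[4] J. V. Burke and J. J. Moré, *Exposing constraints*, Preprint MCS-P308-0592, Argonne National Laboratory, 1992; SIAM J. Optim., 4 (1994), pp. 573–595.

[5] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, *Active set identification and rapid convergence for degenerate primal-dual problems*, arXiv:2602.10436, 2026.

[6] T. Figiel, J. Lindenstrauss, and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[7] D. Garber, *First-order sparse convex optimization: Better rates with sparse updates*, arXiv:2506.19075, 2025.

[8] P. Indyk, *Stable distributions, pseudorandom generators, embeddings, and data stream computation*, J. ACM, 53 (2006), pp. 307–323.

[9] J. Liang, J. Fadili, and G. Peyré, *Activity identification and local linear convergence of forward–backward-type methods*, SIAM J. Optim., 27 (2017), pp. 408–437.

[10] M. Luby and N. Nisan, *A parallel approximation algorithm for positive linear programming*, in Proc. 25th ACM Symposium on Theory of Computing, 1993, pp. 448–457.

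[11] A. Maiti, R. Boczar, K. Jamieson, and L. J. Ratliff, *Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game*, arXiv:2310.16236, 2023.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] M. Pilanci and M. J. Wainwright, *Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares*, J. Mach. Learn. Res., 17 (2016); arXiv:1411.0347.

[14] N. E. Young, *Sequential and parallel algorithms for mixed packing and covering*, in Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 538–546.
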